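\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\id}{\mathrm{id}}
\newcommand{\iso}{\operatorname{iso}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pb}{\bar\Phi}

\title{On necessary and sufficient conditions for bootstrap validity in the Mallows-Binomial model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mallows-Binomial model describes judges who both rank and rate a set of objects. The nonparametric bootstrap of its maximum likelihood estimator is known to be valid one coordinate at a time when the objects are fixed and have distinct qualities. We determine exactly when it is valid if the number of objects and their qualities vary arbitrarily with the number of judges. Let $g_{(k)}$ be the $k$th smallest gap between adjacent qualities, measured in standard errors. The bootstrap is valid if and only if $\min_k\{g_{(k)}-\sqrt{\lambda\log k}\}\to\infty$, where $\lambda=0$ for single coordinates, $\lambda=2$ for the joint distribution on prespecified boxes, and $\lambda=6$ for the joint distribution on all boxes at once. For the consensus parameter we obtain the limiting bootstrap error explicitly, with no separation condition. The formula shows that the bootstrap can fail completely while the estimator is still asymptotically normal.
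\end{abstract}

\section{Introduction}

Review panels often record two things from each judge: an ordering of the objects under review and a score for each object. The Mallows-Binomial model of \citet{PEa} treats the orderings as draws from a \citet{Mallows} distribution with consensus parameter $\theta$, and the scores as Binomial variables with quality parameters $p_1,\dots,p_J$. The two parts are linked because the modal ordering is the order of the qualities.

Uncertainty in the maximum likelihood estimator (MLE) is assessed with the bootstrap of \citet{Efron}, by resampling the $I$ judges and refitting. The closest earlier work to ours is \citet{PEb}. They justify this procedure for fixed $J$ and fixed, distinct qualities by showing that each coordinate of the MLE is asymptotically normal, and they leave joint validity open. We know of no later extension of their result. For rankings alone, \citet{Tang} shows that the MLE of $\theta$ is biased upward, and \citet{AA} prove asymptotic normality in a Mallows model with a learned distance and a fixed number of objects.

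There are reasons to expect trouble outside this setting. The bootstrap fails on the boundary of a parameter space \citep{Andrews}, for nondifferentiable functionals \citep{FS}, and for the Grenander estimator \citep{SBW}. \citet{HM} study its failure for empirical ranks under near ties, including with many populations. In the other direction, it is valid over boxes for sample means of very high dimension \citep{CCK}. None of these results locates the point of failure in the Mallows-Binomial model, whose MLE is an isotonic regression along a ranking that is itself estimated.

In this paper we locate that point, placing no restriction on the growth of $J$ or on the spacing of the qualities. Theorem~\ref{thm:main} gives necessary and sufficient conditions for coordinate-wise validity and for two forms of joint validity. It contains the result of \citet{PEb}, answers their question, and yields simultaneous intervals with exact limiting coverage for $J$ as large as order $\sqrt{I/\log I}$. Theorem~\ref{thm:theta} gives the limiting bootstrap error for $\hat\theta$ along every sequence of $J$ and $p$. Section 2 sets up the model and the tools, Section 3 states and proves the theorems, and Section 4 discusses their scope.

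\section{Preliminaries}

\subsection{Notation}

Judge $i\le I$ gives a complete ranking $\Pi_i$ of $J\ge2$ objects and ratings $X_{ij}\in\{0,\dots,M\}$. We write $\sigma(r)$ for the object in position $r$ of a ranking $\sigma$, and $d$ for Kendall's distance. Objects are labelled so that the true consensus ranking is the identity $\id$; the estimator does not know this labelling. A pair $j<k$ is \emph{inverted} by a ranking that places $k$ before $j$.

Limits are taken as $I\to\infty$. We fix $M\ge1$, $\theta\in(0,\infty)$ and $a\in(0,1/2)$. The number $J$ and the qualities
\[
a\le p_1\le\dots\le p_J\le1-a
\]
may depend on $I$ in any way. Ties are allowed, in which case the consensus ranking is one of the orders compatible with $p$. The positive constants $c,C$ depend only on $(M,\theta,a)$ and may change between lines. We write $\Phi$ for the standard normal distribution function, $\Pb=1-\Phi$, and $\zeta$ for a family of independent standard normal variables. Throughout, $\delta=I^{-1/2}\log I$.

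Judges carry weights $w$. For the original sample all $w_i=1$. For a resample $w=W$, a Multinomial$(I;1/I,\dots,1/I)$ vector independent of the data. A star marks a quantity computed with $W$, and $P^*$ is probability given the data. The abbreviation w.h.p.\ means ``with probability tending to one'' under the joint law of the data and $W$. By Chebyshev's inequality, $\sum_iW_i^2\le3I$ with probability $1-O(1/I)$.

Let $\Av_{u,v}(x)$ be the average of $x_u,\dots,x_v$. The isotonic regression of $x$ is
\begin{equation}\label{eq:iso}
\iso(x)_j=\max_{u\le j}\min_{v\ge j}\Av_{u,v}(x).
\end{equation}
A \emph{block} is a maximal interval on which $\iso(x)$ is constant. We use the following standard facts \citep[Chapter 1]{RWD}. On a block $[u,v]$ the fit is $\Av_{u,v}(x)$, and $x_u\ge x_v$. If $x_j>x_{j+1}$, then $j$ and $j+1$ share a block. Restricting $x$ to an interval that contains the block of $j$ does not change $\iso(x)_j$.

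\subsection{Mallows-Binomial}

The ratings $X_{ij}\sim\mathrm{Binomial}(M,p_j)$ and the rankings are all independent, with
\[
P(\Pi_i=\pi)=\frac{e^{-\theta d(\pi,\id)}}{\psi(\theta)},\qquad
\psi(\theta)=\prod_{j=1}^J\frac{1-e^{-j\theta}}{1-e^{-\theta}}.
\]
Put $y_j=(IM)^{-1}\sum_iw_iX_{ij}$ and $D(\sigma)=\sum_iw_id(\Pi_i,\sigma)$. The MLE $(\hat\sigma,\hat p,\hat\theta)$ is any maximizer of
\begin{equation}\label{eq:lik}
-\vartheta D(\sigma)-I\log\psi(\vartheta)+IM\sum_j\{y_j\log\tilde p_j+(1-y_j)\log(1-\tilde p_j)\}
\end{equation}
over rankings $\sigma$, $\vartheta\in[0,\infty]$, and $\tilde p\in[0,1]^J$ nondecreasing along $\sigma$. The inequalities are weak, as in the algorithms of \citet{PEa}. For given $\sigma$, the last term is maximized by the isotonic regression of $y$ along $\sigma$ \citep[Section 1.5]{RWD}. We call its maximum $R(\sigma)$.

Under the Mallows law, the numbers $V_k$ of inverted pairs $(j,k)$ with $j<k$ are independent, with $P(V_k=x)\propto e^{-\theta x}$ on $\{0,\dots,k-1\}$ \citep{FV}. The mean and variance of $d(\Pi_i,\id)=\sum_kV_k$ are $\kappa=-(\log\psi)'$ and $\nu=-\kappa'$, and therefore
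\begin{equation}\label{eq:nu}
cJ\le\nu(\vartheta)\le CJ,\qquad|\nu'(\vartheta)|\le CJ\qquad(\theta/2\le\vartheta\le2\theta).
\end{equation}
With $q=1/(1+e^\theta)$, we also have
\begin{equation}\label{eq:q}
P(\Pi_i\text{ inverts }j<k)\le\min\{q,\,2e^{-\theta(k-j)/2}\}.
\end{equation}
The first bound holds because exchanging an inverted pair lowers $d(\cdot,\id)$ by at least one. For the second, let $U_j$ count the inverted pairs $(j,l)$ with $l>j$; by symmetry it is also truncated geometric. If $(j,k)$ is inverted, each intermediate label is inverted with $j$ or with $k$, so $U_j+V_k\ge k-j$.

Finally, the pairs $(2l-1,2l)$, $l\le J/2$, are inverted independently with probability exactly $q$. Indeed, exchanging one of them changes the distance by exactly one and preserves the order within the others.

\subsection{Normal Approximations}

Define the standard errors $s_0=\{I\nu(\theta)\}^{-1/2}$ and $s_j=\{p_j(1-p_j)/(IM)\}^{1/2}$. For $1\le j\le J$, set
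\begin{align*}
T_0&=\frac{\hat\theta-\theta}{s_0},&T_0^*&=\frac{\hat\theta^*-\hat\theta}{s_0},&
T_j&=\frac{\hat p_j-p_j}{s_j},&T_j^*&=\frac{\hat p_j^*-\hat p_j}{s_j}.
\end{align*}
Their linear counterparts are $Z_0=s_0\{I\kappa(\theta)-D(\id)\}$, $Z_0^*=s_0\{D(\id)-D^*(\id)\}$, $Z_j=(y_j-p_j)/s_j$ and $Z_j^*=(y_j^*-y_j)/s_j$. A \emph{box} is a product of intervals, not necessarily bounded. We use three published results.

\begin{itemize}
\item[(N1)] Consider a normalized sum of $I$ i.i.d.\ centered vectors in $\mathbb R^n$ whose coordinates have unit variance and bounded subexponential norm. If $\log^7(nI)=o(I)$, then its law, and in probability its bootstrap law, differ by $o(1)$ from the matching normal law, uniformly over boxes \citep[Propositions 2.1 and 4.3]{CCK}.
\item[(N2)] For i.i.d.\ centered vectors $Y_i$ of fixed dimension with identity covariance, the error of the normal approximation on convex sets is at most a constant times $I^{-1/2}E\|Y_1\|^3$ \citep{Bentkus}.
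\item[(N3)] If $f$ is Lipschitz and $\omega\sim\mathrm{Poisson}(1)$, then $I^{-1/2}\sum_i\{f(W_i)-Ef(\omega)\}$ is asymptotically centered normal with variance $\Var f(\omega)-\Cov(f(\omega),\omega)^2$ \citep{Holst,Morris}.
\end{itemize}

The vector $Z$ has identity covariance. Its summands are bounded in coordinates $j\ge1$, and are uniformly subexponential in coordinate $0$ by \eqref{eq:nu}. Thus (N1) applies to any deterministic set of at most $I$ coordinates of $Z$ and $Z^*$.

Given $w$, the $y_j$ are independent. When $\sum w_i^2\le3I$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
P(|y_j-p_j|\ge x\mid w)\le2e^{-2Ix^2/3}.
\end{equation}
For independent centered $z_l$ with variances at most $V$, Doob's inequality applied to dyadic ranges of $v-u+1$ gives
\begin{equation}\label{eq:max}
E\,e_n(z)^2\le\frac{CV}{n+1},\qquad e_n(z):=\sup\{|\Av_{u,v}(z)|:u\le0\le v,\ v-u\ge n\}.
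\end{equation}

\subsection{The Estimated Consensus Ranking}

The two lemmas below hold for both choices of weights. They compare $\hat\sigma$ with rearrangements of itself, in the spirit of \citet{BM}. The added difficulty here is to control the ratings term $R$.

For $j<k$, let $N_{jk}=\sum_iw_i\xi_{ijk}$, where $\xi_{ijk}=1$ if $\Pi_i$ inverts the pair and $\xi_{ijk}=-1$ otherwise. Then $D(\id)-D(\sigma)$ is the sum of $N_{jk}$ over the pairs inverted by $\sigma$. Let $Q_w=P(N_{12}\ge0\mid w)$ and $\mu=(1-2q)/2$. By \eqref{eq:q} and Hoeffding's inequality, when $\sum w_i^2\le3I$,
\begin{equation}\label{eq:N}
P(N_{jk}>-\mu I\mid w)\le e^{-cI},\qquad\text{and in particular }Q_w\le e^{-cI}.
\end{equation}
Among the pairs $j<k$ with $j\le r$, let $B_r$ count those with $N_{jk}\ge0$, and let $\iota_r$ count those inverted by $\hat\sigma$.

\begin{lemma}\label{lem:rank}
Let $L=CI\log(IJ)$ with $C$ large enough. W.h.p., for all $\sigma$ and $r$,
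\begin{gather}
D(\hat\sigma)-D(\sigma)\le\frac2\theta\{R(\hat\sigma)-R(\sigma)\}_+\le L\sqrt{d(\hat\sigma,\sigma)},\label{eq:key}\\
\iota_r\le4IB_r+L^2.\label{eq:iota}
\end{gather}
Also, $E(B_r\mid w)\le2rI^2Q_w$ for all $r$ once $I$ is large.
\end{lemma}

\begin{proof}
We first show that $\hat\theta\ge\theta/2$ w.h.p. The entropy $\mathcal H(\vartheta)=\vartheta\kappa(\vartheta)+\log\psi(\vartheta)$ has derivative $-\vartheta\nu(\vartheta)$. If $\hat\theta<\theta/2$, the first-order condition gives $D(\hat\sigma)\ge I\kappa(\hat\theta)$. The ranking part of \eqref{eq:lik} at the MLE is then at most $-I\mathcal H(\hat\theta)\le-I\mathcal H(\theta)-cIJ$. At the truth it equals $-I\mathcal H(\theta)+O_P(\sqrt{IJ})$. Bounding Kullback--Leibler divergence by $\chi^2$ divergence, the ratings part can exceed its value at the truth by at most $\sum_j(y_j-p_j)^2/s_j^2=O_P(J)$. This cannot make up the loss $cIJ$, which proves the claim. The first inequality in \eqref{eq:key} now follows from the optimality of $\hat\sigma$ at $\vartheta=\hat\theta$. If $\hat\theta=\infty$, it holds because $D(\hat\sigma)=0$.

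Next, clip the fitted qualities to $[\epsilon,1-\epsilon]$ with $\epsilon=1/(2IMJ)$. This costs at most $1$ in log-likelihood. Let $\ell_1\le\dots\le\ell_J$ be their logits, listed by position, and assign the same values by position to $\sigma$. With $S_r(\sigma)=\sum_{l\le r}y_{\sigma(l)}$, summation by parts gives
\begin{equation}\label{eq:abel}
R(\hat\sigma)-R(\sigma)\le1+IM\sum_{r<J}(\ell_{r+1}-\ell_r)\{S_r(\sigma)-S_r(\hat\sigma)\}.
\end{equation}
If $n$ of the top $r$ objects of $\sigma$ are not among the top $r$ of $\hat\sigma$, then the rankings disagree on at least $n^2$ pairs. Hence $|S_r(\sigma)-S_r(\hat\sigma)|\le\sqrt{d(\hat\sigma,\sigma)}$. Since $\ell_J-\ell_1\le2\log(2IMJ)$, this proves \eqref{eq:key} for $\sigma\ne\hat\sigma$. The case $\sigma=\hat\sigma$ is trivial.

Form $\sigma_r$ from $\hat\sigma$ by moving objects $1,\dots,r$ to the front in their true order. Then $d(\hat\sigma,\sigma_r)=\iota_r$. The $N_{jk}$ are integers bounded by $I$, so
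\[
\iota_r-(I+1)B_r\le D(\hat\sigma)-D(\sigma_r)\le L\sqrt{\iota_r}\le(\iota_r+L^2)/2,
\]
which gives \eqref{eq:iota}.

Lastly, \eqref{eq:q} implies $P(N_{jk}\ge0\mid w)\le\min\{Q_w,2Ie^{-\theta(k-j)/2}\}$. Use the first bound when $k-j\le I^2$ and the second otherwise, and note that $Q_w\ge q^I$.
\end{proof}

\begin{lemma}\label{lem:head}
Suppose $\log J=O(I)$. W.h.p., $\hat\sigma(r)=r$ for all $r\le\min(J,I^{10})$, and $|\hat p_j-\iso(y)_j|\le1/I$ for all $j\le\min(J,I)$.
\end{lemma}

\begin{proof}
Let $m=I^{10}$, and read any index larger than $J$ as $J$. By \eqref{eq:hoef}--\eqref{eq:N}, the following hold w.h.p.: $|y_j-p_j|\le\delta$ for $j\le3m$; $N_{jk}\le-\mu I$ for $j<k\le3m$; and $S_r(\id)/r\ge a-\delta$ for all $r$. By Lemma~\ref{lem:rank} and Markov's inequality, applied at $3m$ and at $O(I)$ powers of two, w.h.p.\ also $B_{3m}=0$ and $B_r\le2r/I$ for all $r$. Thus $\iota_{3m}\le CI^4<m$ and $\iota_r\le8r+CI^4$. Since $S_r(\sigma_r)=S_r(\id)$,
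\begin{equation}\label{eq:cum}
|S_r(\hat\sigma)-S_r(\id)|\le\sqrt{\iota_r}\le C\sqrt r\qquad(r>m).
\end{equation}

Objects $1,\dots,m$ occupy positions at most $m+\iota_m\le2m$ in $\hat\sigma$, so $\hat\sigma$ and $\sigma_m$ agree after position $2m$. The first $2m$ positions contain only labels at most $3m$, since otherwise $\iota_{3m}\ge m$. Together with \eqref{eq:cum}, this shows that $S_r(\hat\sigma)/r\ge a/2$ for every $r$. By \eqref{eq:iso}, the fitted values in the first $2m$ positions therefore lie in $[a/2,1-a/2]$.

Repeat the calculation \eqref{eq:abel} with $\sigma=\sigma_m$, on these positions only and without clipping. The ranking $\sigma_m$ is reached by $\iota_m$ adjacent exchanges, each correcting a pair $j<k\le3m$. Each exchange adds $y_j-y_k\le2\delta$ to one $S_r$. Hence $R(\hat\sigma)-R(\sigma_m)\le CI\delta\iota_m$, whereas $D(\hat\sigma)-D(\sigma_m)\ge\mu I\iota_m$. By \eqref{eq:key}, $\iota_m=0$, which is the first claim.

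For $u\le j\le I$, the averages over positions $u,\dots,v$ along $\hat\sigma$ and along $\id$ now agree if $v\le m$. By \eqref{eq:cum} they differ by at most $C/\sqrt m$ otherwise. The second claim follows from \eqref{eq:iso}.
\end{proof}

\section{Asymptotic Bootstrap Validity}

We measure the bootstrap error in coordinate $j$, and on a box $A\subset\mathbb R^{J+1}$, by
\[
\rho_j=\sup_t|P^*(T_j^*\le t)-P(T_j\le t)|,\qquad\rho(A)=|P^*(T^*\in A)-P(T\in A)|.
\]
Let $g_j=(p_{j+1}-p_j)/s_j$ be the standardized gaps, and let $g_{(1)}\le\dots\le g_{(J-1)}$ be their ordered values. Define
\[
\Gamma_\lambda=\min_{1\le k<J}\big\{g_{(k)}-\sqrt{\lambda\log k}\big\}.
\]

\begin{theorem}\label{thm:main}
For every sequence of $J$ and $p$:
\begin{enumerate}
\item[(i)] $\max_{0\le j\le J}E\rho_j\to0$ if and only if $\Gamma_0\to\infty$;
\item[(ii)] $\sup_AE\rho(A)\to0$ if and only if $\Gamma_2\to\infty$;
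\item[(iii)] $E\sup_A\rho(A)\to0$ if and only if $\Gamma_6\to\infty$.
\end{enumerate}
Suppose $\Gamma_2\to\infty$. Then $\sup_A|P(T\in A)-P(\zeta\in A)|\to0$. Moreover, let $\hat s_j$ be $s_j$ evaluated at the MLE, let $\alpha\in(0,1)$, and let $c^*$ be the bootstrap $(1-\alpha)$-quantile of $\max_{0\le j\le J}|T_j^*|s_j/\hat s_j$. The $J+1$ intervals $\hat\theta\pm c^*\hat s_0$ and $\hat p_j\pm c^*\hat s_j$ have joint coverage tending to $1-\alpha$.
\end{theorem}

For fixed $J$ and $p$, each of the three conditions says that the qualities are distinct. They differ when $J$ grows. For example, let the qualities be equally spaced from $a$ to $1-a$. Then $\Gamma_0\to\infty$ exactly when $J=o(\sqrt I)$. For $\lambda\in\{2,6\}$ and fixed $\epsilon>0$, the condition $\Gamma_\lambda\to\infty$ holds if $J\le(1-\epsilon)J_\lambda$ and fails if $J\ge(1+\epsilon)J_\lambda$, where
\[
J_\lambda=(1-2a)\sqrt{\frac{8IM}{\lambda\log I}}.
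\]

The consensus parameter tolerates far more objects. Let $\omega\sim\mathrm{Poisson}(1)$, and let $t_*$ minimize $E\log\cosh(t\omega-\theta/2)$. This function of $t$ is strictly convex, decreases at $0$ and tends to infinity, so $t_*$ is unique and positive. Put
\begin{gather*}
\beta_0=\log\cosh(\theta/2),\qquad h(x)=\log\cosh(t_*x-\theta/2)-\beta_0,\\
\beta=-Eh(\omega),\qquad\tau^2=\Var h(\omega)-\Cov(h(\omega),\omega)^2.
\end{gather*}
Then $0<\beta<\beta_0$. Also $\tau>0$, because $h$ is strictly convex.

\begin{theorem}\label{thm:theta}
For every sequence of $J$ and $p$,
\[
\rho_0=\Phi(x_I)+o_P(1),\qquad x_I=\frac{\log J-2\beta I}{2\tau\sqrt I}.
\]
In particular, the bootstrap is valid for $\hat\theta$ if and only if $x_I\to-\infty$. If $x_I\to+\infty$, the coverage of the equal-tailed percentile interval for $\theta$ tends to zero at every fixed level.

On the other hand, if $J=o(I^{-8}e^{2\beta_0I})$, then $T_0\overset{d}{\to}N(0,1)$, and the bootstrap that holds the ranking at $\hat\sigma$ and refits only $\theta$ is valid.
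\end{theorem}

We treat the qualities first, then the consensus parameter, and then their joint law. We will often use the implication
\begin{equation}\label{eq:small}
\Gamma_0\to\infty\quad\Longrightarrow\quad J=o(\sqrt I)\ \text{ and w.h.p. }\hat\sigma=\hat\sigma^*=\id.
\end{equation}
It follows from $\sum_jg_js_j\le1$ and Lemma~\ref{lem:head}.

\subsection{Bootstrap Validity for $\hat p_j$}

\begin{proposition}\label{prop:p}
Suppose $\log J=O(I)$. Then $\max_{1\le j\le J}E\rho_j\to0$ if and only if $\Gamma_0\to\infty$.
\end{proposition}

The proof of necessity uses two known ideas. A consistent bootstrap statistic is asymptotically independent of the data \citep{Beran,SBW}, and a Gaussian convolution cannot reproduce a kink \citep{HP}.

\begin{proof}
Suppose $\Gamma_0\to\infty$. For either choice of weights, Chebyshev's inequality shows that $y_l$ and $y_j$ are tied or out of order with probability at most $C/(\Gamma_0|l-j|)^2$. Summing over $l$ and using \eqref{eq:small}, we get $P(T_j=Z_j,\ T_j^*=Z_j^*)\to1$ uniformly in $j$. Now apply (N1).

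Conversely, suppose $\Gamma_0\le K$ along a subsequence, where $K\ge1$. Let $j$ be the first index with $g_j\le K$. Then $j\le C\sqrt I$, so Lemma~\ref{lem:head} lets us replace $\hat p_j$ and $\hat p_j^*$ by $\iso(y)_j$ and $\iso(y^*)_j$. Along a further subsequence, $(p_{j+l}-p_j)/s_j\to b_l\in[-\infty,\infty]$ for every integer $l$. Here indices below $1$ are given the value $-\infty$, and indices above $J$ the value $+\infty$. The set $\mathcal L=\{l:|b_l|<\infty\}$ is an interval containing $0$ and $1$. We have $b_0=0$, $b_l\le-c|l|$ for $l<0$, and $s_{j+l}/s_j\to1$ for $l\in\mathcal L$. With all indices restricted to $\mathcal L$, define
\[
\Psi(z)=\sup_{u\le0}\inf_{v\ge0}\Av_{u,v}(b+z).
\]

For any nondecreasing $b$, restricting to $-n\le u\le v\le n$ changes this expression by at most $2e_n(z)$. Indeed, $\Av_{u,v}(b+z)\le\Av_{-n,v}(b+z)+2e_n(z)$ for $u<-n$, and $\Av_{u,v}(b+z)\ge\Av_{u,n}(b+z)-2e_n(z)$ for $v>n$. By \eqref{eq:max}, this truncation error tends to zero in probability as $n\to\infty$, both in the limit and uniformly in $I$. For fixed $n$, the coordinates outside $\mathcal L$ diverge and w.h.p.\ do not affect the truncated fit. Thus (N1) gives
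\[
(T_j,T_j^*)\overset{d}{\to}\big(\Psi(\zeta),\ \Psi(\zeta+\zeta^*)-\Psi(\zeta)\big),
\]
where $\zeta^*$ is an independent copy of $\zeta$. The convergence holds jointly with $Z_{j+l}\to\zeta_l$ for any finitely many $l\in\mathcal L$.

Assume that $E\rho_j\to0$. For smooth compactly supported $\varphi$, we then have $E^*\varphi(T_j^*)-E\varphi(T_j)\to0$ in $L^1$. It follows that $\Psi(\zeta+\zeta^*)-\Psi(\zeta)$ is independent of $\zeta$. This variable is bounded in absolute value by $e_0(\zeta^*)$, which is integrable. Hence $E\{\Psi(\zeta+\zeta^*)\mid\zeta\}-\Psi(\zeta)$ is almost surely constant.

Let $f(x)$ be $\Psi(\zeta)$ with $\zeta_0$ replaced by $x$; it is a Lipschitz function. For almost every $(\zeta_l)_{l\ne0}$, the last conclusion says that $f$ equals the Gaussian convolution of a Lipschitz function, almost everywhere and hence everywhere. So $f$ is real analytic.

With positive probability,
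\[
\sup_{u\le-1}\Av_{u,-1}(b+\zeta)<\inf_{v\ge1}\Av_{1,v}(b+\zeta),
\]
where an empty supremum is $-\infty$. To see this, note that the two sides are independent and the right side is finite. The left side is below any given level with positive probability, because $b_l\le-c|l|$. For $x$ between the two sides we have $f(x)=x$, and analyticity extends this to all $x$. But taking $v=1$ in the definition of $\Psi$ gives $f(x)\le x/2+O(1)$ as $x\to\infty$. This is a contradiction.
\end{proof}

\subsection{Bootstrap Validity for $\hat\theta$}

Fitting the ranking lowers the total distance whenever a weighted majority of judges inverts an adjacent pair. Resampling makes such majorities exponentially more frequent. All pairs share the same weights, so their frequency also varies greatly between resamples. This variation produces the term $\Phi(x_I)$.

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
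\emph{Step 1: expansion.} Let $\Delta=s_0\{D(\id)-D(\hat\sigma)\}$, and let $\Delta^*$ be its resampled version. For either choice of weights,
\begin{equation}\label{eq:Delta}
|\Delta|\le s_0I\iota_J=O_P\big(I^4\sqrt J\,Q_w\big)+o_P(1).
\end{equation}
When $J\le I^{10}$, this holds because $\iota_J=0$ w.h.p. When $J>I^{10}$, it follows from Lemma~\ref{lem:rank}, since $s_0IL^2\to0$.

By \eqref{eq:N}, $\Delta=o_P(\sqrt{IJ})$, so $D(\hat\sigma)/I=\kappa(\theta)+o_P(J)$. By \eqref{eq:nu}, $\hat\theta$ w.h.p.\ solves $\kappa(\hat\theta)=D(\hat\sigma)/I$ and is consistent. The same holds in the resample. The mean value theorem now gives
\begin{equation}\label{eq:exp}
T_0=(Z_0+\Delta)\{1+o_P(1)\},\qquad T_0+T_0^*=(Z_0+Z_0^*+\Delta^*)\{1+o_P(1)\}.
\end{equation}
Since $Ee^{t\xi_{i12}}=\cosh(t-\theta/2)/\cosh(\theta/2)$, Chernoff's bound gives $Q_w\le e^{-\beta_0I}$ for unit weights. Hence
\[
T_0=O_P(\chi_I),\qquad\chi_I:=1+I^4\sqrt Je^{-\beta_0I}.
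\]
If $J=o(I^{-8}e^{2\beta_0I})$, then $\Delta=o_P(1)$ and $T_0=Z_0+o_P(1)$. Holding the ranking at $\hat\sigma$ replaces $\Delta^*$ by $s_0\{D^*(\id)-D^*(\hat\sigma)\}$. Its absolute value is at most $s_0I\iota_J=o_P(1)$, with $\iota_J$ computed from the original sample. Together with (N1), this proves the last sentence of the theorem.

\emph{Step 2: the probability of an inverted majority.} Let $Q_W^+=P(N_{12}^*>0\mid W)$ and $\Lambda=\sum_ih(W_i)$. We claim that w.h.p.
\begin{equation}\label{eq:ld}
e^{\Lambda-CI^{1/4}}\le Q_W^+\le Q_W\le e^\Lambda.
\end{equation}
The upper bound is Chernoff's bound at $t_*$. For the lower bound we use Cram\'er's change of measure. Given $W$, let $\tilde P$ have density $e^{t_*N_{12}^*-\Lambda}$. Then
\[
Q_W^+\ge e^{\Lambda-t_*I^{1/4}}\,\tilde P(0<N_{12}^*\le I^{1/4}).
\]
Under $\tilde P$ the summands of $N_{12}^*$ are independent, with total mean $\sum_iW_i\tanh(t_*W_i-\theta/2)$. This mean is $O_P(\sqrt I)$ by (N3), because the first-order condition for $t_*$ is $E\,\omega\tanh(t_*\omega-\theta/2)=0$. The variance $\sum_iW_i^2\cosh^{-2}(t_*W_i-\theta/2)$ lies in $[cI,CI]$ w.h.p., and the third absolute central moments sum to $O_P(I)$. The approximating normal law therefore gives $(0,I^{1/4}]$ a mass whose reciprocal is $O_P(I^{1/4})$, while the Berry--Esseen error is $O_P(I^{-1/2})$. This proves \eqref{eq:ld}.

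Let $\Xi=\sqrt Je^\Lambda$ and $\mathcal E=\{\Xi\ge1\}$. The event $\mathcal E$ depends only on $W$. By (N3), $(\tau\sqrt I)^{-1}\log\Xi-x_I\overset{d}{\to}N(0,1)$. Consequently
\[
P^*(\mathcal E)=P(\mathcal E)=\Phi(x_I)+o(1),\qquad\text{and w.h.p. }|\log\Xi|\ge I^{1/3}.
\]

\emph{Step 3: the two kinds of resample.} Off $\mathcal E$, equations \eqref{eq:Delta} and \eqref{eq:ld} give $\Delta^*=o_P(1)$.

On $\mathcal E$, let $n^*$ count the pairs $(2l-1,2l)$ with $N^*_{2l-1,2l}>0$, and let $\sigma^\circ$ invert exactly those pairs. Given $W$, the count $n^*$ is Binomial$(\lfloor J/2\rfloor,Q_W^+)$. By \eqref{eq:ld} and the inequalities of Chebyshev and Markov, w.h.p.\ on $\mathcal E$,
\[
\sqrt J\,\Xi e^{-CI^{1/4}}\le n^*\le B_J^*\le I^3\sqrt J\,\Xi.
\]
We have $D^*(\id)-D^*(\sigma^\circ)\ge n^*$ and $d(\hat\sigma^*,\sigma^\circ)\le\iota_J^*+n^*\le5IB_J^*+L^2$. So \eqref{eq:key} yields
\[
\frac{D^*(\id)-D^*(\hat\sigma^*)}{\sqrt J}\ge\frac{n^*-L\sqrt{5IB_J^*}-L^2}{\sqrt J}\ge\Xi e^{-CI^{1/4}}-CI^4\sqrt\Xi.
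\]
As $\Xi\ge\exp(I^{1/3})$, we obtain $\Delta^*\ge\Xi e^{-CI^{1/4}}$ with a larger $C$. Moreover,
\[
\chi_I/\Xi\le\exp(-I^{1/3})+I^4\exp\{-(\beta_0-\beta)I+O_P(\sqrt I)\}.
\]
By \eqref{eq:exp}, both $(T_0+T_0^*)/\chi_I$ and $T_0^*/\chi_I$ tend to $+\infty$ in probability on $\mathcal E$.

\emph{Step 4: conclusion.} It suffices to consider subsequences along which $x_I\to x\in[-\infty,\infty]$. Evaluate the two distribution functions at $K\chi_I$ and let $K$ be large. This gives $\rho_0\ge\Phi(x)-o_P(1)$.

If $x=\infty$, the matching upper bound is trivial. In that case $P^*(\hat\theta^*>\theta)\to1$ in probability, so the percentile interval w.h.p.\ lies above $\theta$.

If $x<\infty$, then $J=o(I^{-8}e^{2\beta_0I})$. Hence $T_0=Z_0+o_P(1)$, and $T_0^*=Z_0^*+o_P(1)$ off $\mathcal E$. By (N1), $\rho_0\le P(\mathcal E)+o_P(1)$.
\end{proof}

\subsection{Bootstrap Validity for $(\hat p,\hat\theta)$}

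Part (i) of Theorem~\ref{thm:main} is now immediate. If $\Gamma_0\to\infty$, apply \eqref{eq:small}, Proposition~\ref{prop:p} and Theorem~\ref{thm:theta}. Conversely, $E\rho_0\to0$ forces $\log J=O(I)$ by Theorem~\ref{thm:theta}, and then Proposition~\ref{prop:p} applies.

Validity in sense (iii) implies validity in sense (ii). That in turn implies validity in sense (i), as one sees by taking open and closed half-lines at a finite grid of quantiles of $T_j$. We may therefore assume $\Gamma_0\to\infty$ for the rest of this section. By \eqref{eq:small} and \eqref{eq:exp},
\begin{equation}\label{eq:zero}
J=o(\sqrt I),\qquad T_0=Z_0+o_P(1),\qquad T_0^*=Z_0^*+o_P(1).
\end{equation}
For $\lambda>0$ and every fixed $K$, we also have
\begin{equation}\label{eq:sum}
\Gamma_\lambda\to\infty\quad\Longrightarrow\quad\sum_j\Pb\big(\sqrt{2/\lambda}\,(g_j-K)\big)\to0.
\end{equation}
This follows by dominated convergence from $\Pb(\sqrt{2\log k}+x)\le k^{-1}e^{-x\sqrt{2\log k}-x^2/2}$, which is summable in $k$ for $x\ge1$.

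\paragraph{Reduction to three coordinates.}
Call $l$ \emph{near} $j$ if $|p_l-p_j|\le2\delta$. In that case $s_l/s_j=1+O(\delta)$. Let $l$ range over the indices near $j$ with $|l-j|\le3$. Uniformly in $j$, and over sets $\mathcal C$ that are disjoint unions of boundedly many convex sets,
\begin{equation}\label{eq:loc}
\begin{aligned}
P\{((y_l-p_l)/s_j)_l\in\mathcal C\}&=\{1+o(1)\}P(\zeta\in\mathcal C)+O(I^{-1/2}),\\
P^*\{((y_l^*-y_l)/s_j)_l\in\mathcal C\}&=\{1+o(1)\}P(\zeta\in\mathcal C)+O(\eta_j),
\end{aligned}
\end{equation}
where $\eta_j\ge0$ depends on the data and $E\eta_j\le CI^{-1/2}$.

To prove \eqref{eq:loc}, apply (N2) to $(Z_l)_l$ and, conditionally, to $(Z_l^*)_l$. Take $\eta_j$ to be $I^{-1/2}$ plus the norm of the difference between the conditional covariance of $(Z_l^*)_l$ and the identity. If $\eta_j\le1/2$, this change of covariance costs $O(\eta_j)$ in total variation; otherwise the claim is trivial. Finally, rescaling by $s_l/s_j$ changes the normal density by a factor $1+o(1)$ on the ball of radius $\log I$, outside which the mass is $O(1/I)$. Since $J=o(\sqrt I)$, the additive errors in \eqref{eq:loc} remain negligible when summed over $j$.

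Let $\Omega$ be the event that $\sum W_i^2\le3I$ and that every $y_j$ and $y_j^*$ is within $\delta$ of $p_j$. It holds w.h.p., and on it the members of any block are near each other. Every integer above one is a sum of twos and threes. So if a block $[u,v]$ of $y$ has three or more members, it contains indices $l$ and $l+n$ with $n\in\{2,3\}$ and $y_l\ge y_{l+n}$. The same is true of $y^*$. For $n\in\{2,3\}$,
\begin{equation}\label{eq:triple}
P\big(\Omega\cap\{y_l\ge y_{l+n}\text{ or }y_l^*\ge y_{l+n}^*\}\big)\le C\Pb\big(\min(g_l,g_{l+1})-1\big)+CI^{-1/2}.
\end{equation}
Indeed, we may assume that $l+n$ is near $l$. Applying the second and then the first line of \eqref{eq:loc} replaces $(y_{l+n}^*-y_l^*)/s_l$ by a normal variable with variance $4$ and mean at least $g_l+g_{l+1}-o(1)$. For $y$ the variance is $2$.

Let $F(b)$ be the middle coordinate of $\iso(b)$ for $b=(b_{-1},b_0,b_1)$, where we allow $b_{-1}=-\infty$ and $b_1=\infty$. For $x\in\mathbb R^J$, put $x^{[j]}=(x_{j-1},x_j,x_{j+1})/s_j$, replacing an outer entry by the corresponding infinity if its index is absent or not near $j$. Define
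\[
\tilde T_j=F(y^{[j]})-F(p^{[j]}),\qquad\tilde T_j^*=F(y^{*[j]})-F(y^{[j]}).
\]
On $\Omega\cap\{\hat\sigma=\hat\sigma^*=\id\}$, these equal $T_j$ and $T_j^*$ whenever the block of $j$ has at most two members in both fits. By \eqref{eq:sum} and \eqref{eq:triple},
\begin{equation}\label{eq:local}
\Gamma_2\to\infty\quad\Longrightarrow\quad\text{w.h.p. }T_j=\tilde T_j\text{ and }T_j^*=\tilde T_j^*\text{ for all }j\ge1.
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $Y=F(b+\zeta)-F(b)$, $\gamma(b)=\min(b_0-b_{-1},b_1-b_0)$, and $H_t(b)=P(Y>t)/\Pb(t)$. Then $H_t(b)\le3$, and the following hold.
\begin{enumerate}
\item[(a)] Let $A'$ be an interval whose complement is at distance $t\in[0,\infty]$ from $0$, and let $K\ge1$. The probability that exactly one of $Y$ and $\zeta_0$ lies in $A'$ is at most
\[
12\,\Pb(t)\Pb(K/\sqrt2)+6\,\Pb\big(\max\{t,\gamma(b)-K\}\big).
\]
\item[(b)] If $t\to\infty$, $b_{-1}\le b_0$ and $b_1-b_0-t\to x\in\mathbb R$, then $H_t(b)\to\Phi(x)$.
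\item[(c)] Fix $x\ge0$. As $t\to\infty$, $H_t(b)\le1-\Pb(x+2)/2+o(1)$ uniformly over $b$ with $b_1-b_0\le t+x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F$ is continuous and piecewise linear, and each piece is an average over a block containing the middle index. Its partial derivatives are thus nonnegative and sum to one. The outer ones are at most $1/2$. So is the middle one wherever the middle argument exceeds the last. In particular, $\min_l\zeta_l\le Y\le\max_l\zeta_l$, which gives $H_t\le3$.

(a) On the event in question, $Y\ne\zeta_0$ and $|\zeta_l|\ge t$ for some $l$. The case $|\zeta_l|\ge\gamma(b)-K$ gives the second term. Otherwise $\gamma(b)>0$, and $Y\ne\zeta_0$ forces $\zeta_{-1}-\zeta_0$ or $\zeta_0-\zeta_1$ to exceed $\gamma(b)$. Delete $\zeta_l$ from that difference if it appears there. What remains exceeds $K$, is independent of $\zeta_l$, and is centered normal with variance at most $2$. This gives the first term.

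(b) Given $\zeta_l>t$, we have $\zeta_l=t+o_P(1)$, and the other two coordinates keep their law. If $l\ne0$, then $Y\le t/2+O_P(1)$. Hence, uniformly over all $b$,
\[
H_t(b)=P(Y>t\mid\zeta_0>t)+o(1).
\]
Under the hypotheses of (b), with conditional probability tending to one the first entry of $b+\zeta$ is the smallest. Then $Y=\min\{\zeta_0,(\zeta_0+\zeta_1+b_1-b_0)/2\}$, which exceeds $t$ exactly when $\zeta_1+x+o_P(1)>0$.

(c) Consider the event $\{\zeta_{-1}\le0,\ \zeta_1\le-x-2,\ \zeta_0\le t+1\}$. Its probability given $\zeta_0>t$ tends to $\Pb(x+2)/2$. On this event, adding $\zeta_{-1}$ and $\zeta_1$ does not increase $F$. When $\zeta_0$ is then added, the slope is at most $1$ for the first $t-2$ units and at most $1/2$ afterwards. Thus $Y\le t-1/2$, and the last display completes the proof.
\end{proof}

\paragraph{Sufficiency in (ii) and (iii).}
Suppose $\Gamma_2\to\infty$. Fix $n\ge2$, and first consider boxes $A=\prod_{j=0}^JA_j$ with $\sum_{j\ge1}P(\zeta_j\notin A_j)\le n$. If $t_j$ is the distance from $0$ to the complement of $A_j$, then $\sum_{j\ge1}\Pb(t_j)\le n$.

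Put $\gamma_j=\gamma(p^{[j]})$ and $\hat\gamma_j=\gamma(y^{[j]})$. With $g_0=g_J=\infty$, we have $\gamma_j\ge\min(g_{j-1},g_j)-1$ for large $I$. By \eqref{eq:loc} and Lemma~\ref{lem:gauss}(a), the $P^*$-probability that, for some $j\ge1$, exactly one of $\tilde T_j^*$ and $Z_j^*$ lies in $A_j$ is at most
\begin{equation}\label{eq:disc}
Cn\Pb(K/\sqrt2)+C\sum_j\Pb\big(\max\{t_j,\hat\gamma_j-K\}\big)+C\sum_j\eta_j.
\end{equation}
The same bound holds for $\tilde T_j$ and $Z_j$ under $P$, with $\gamma_j$ and $I^{-1/2}$ in place of $\hat\gamma_j$ and $\eta_j$. In that version both sums tend to zero, by \eqref{eq:sum} and \eqref{eq:zero}.

For a deterministic box, Chebyshev's inequality gives $P(\hat\gamma_j<\gamma_j-K)\le C/K^2$. The middle sum in \eqref{eq:disc} then has expectation at most
\[
Cn/K^2+\sum_j\Pb(\gamma_j-2K)=Cn/K^2+o(1).
\]
If $\Gamma_6\to\infty$, we instead bound that sum by $\sum_j\Pb(\hat\gamma_j-K)$, which does not depend on the box. By \eqref{eq:loc} and \eqref{eq:sum}, its expectation is at most
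\[
C\sum_j\Pb\{(\gamma_j-K)/\sqrt3\}+CJI^{-1/2}=o(1).
\]

Let $I\to\infty$ and then $K\to\infty$, and use \eqref{eq:local} and (N1). We find that the law of $(Z_0,T_1,\dots,T_J)$ is approximately that of $\zeta$, uniformly over these boxes. The same holds for its bootstrap version in sense (ii), and in sense (iii) if $\Gamma_6\to\infty$. By \eqref{eq:zero}, enlarging and shrinking $A_0$ slightly lets us replace $Z_0,Z_0^*$ by $T_0,T_0^*$.

For any other box, replace its sides by $\mathbb R$ one at a time until $\sum_{j\ge1}P(\zeta_j\notin A_j)$ falls in $(n-1,n]$. The enlarged box has normal probability at most $e^{-(n-1)}$. The sampling and bootstrap probabilities of the original box are therefore at most $e^{-(n-1)}$ plus errors of the kind just controlled. Letting $n\to\infty$ proves sufficiency in (ii) and (iii), together with the joint normal approximation.

\paragraph{Necessity in (ii).}
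Suppose $\Gamma_2\le K$ along a subsequence, where $K\ge2$. Let $k$ be the least index with $g_{(k)}\le\sqrt{2\log k}+K$. Then $k\to\infty$, because $\Gamma_0\to\infty$. Put $k'=\lfloor k/\log k\rfloor$. By minimality,
\[
g_{(k')}>\sqrt{2\log k'}+K=\sqrt{2\log k}+K-o(1).
\]
Fix a large integer $m$. From the indices of the gaps of ranks $k',\dots,k$, discard those within distance $m$ of the index of a gap of rank below $k'$. Keep the largest residue class modulo $3$ among the rest. This leaves a set $S$ with $k/4\le|S|\le k$. Uniformly for $j\in S$, we have $g_j=\sqrt{2\log k}+K+o(1)$, and $g_l\ge\sqrt{2\log k}+1$ whenever $|l-j|\le m$.

We check that w.h.p.\ no $j\in S$ lies in a block $[u,v]$ with $v-u\ge2$, in either fit. On $\Omega$, blocks with $v-u\le m$ have probability $o(1/k)+O(I^{-1/2})$ for each $j$, by \eqref{eq:triple}. If $v-u=n>m$, then $\sqrt I(p_v-p_u)\ge c(m\sqrt{\log k}+n)$. By \eqref{eq:hoef}, these longer blocks have total probability at most
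\[
C\sum_{n>m}(n+1)e^{-c(m^2\log k+n^2)}\le Ck^{-2}
\]
for each $j$, if $m$ is large enough. Hence w.h.p.\ $T_j=\tilde T_j$ and $T_j^*=\tilde T_j^*$ for all $j\in S$.

Fix $\epsilon>0$ and define $t$ by $|S|\Pb(t)=\epsilon$, so that $t=\sqrt{2\log k}+o(1)$. Let $A=\{x:x_j\le t\text{ for all }j\in S\}$. The variables $\tilde T_j$, $j\in S$, are independent. So \eqref{eq:loc} and Lemma~\ref{lem:gauss}(b) give
\[
P(T\notin A)\to1-e^{-\epsilon\Phi(K)}.
\]
For $b=y^{[j]}$, uniformly in $j\in S$, we have $P(b_{-1}\le b_0)\to1$ and $b_1-b_0-t\overset{d}{\to}N(K,2)$. Since $H_t\le3$, it follows that $EH_t(y^{[j]})\to E\Phi(K+\sqrt2\zeta_0)=\Phi(K/\sqrt3)$. By \eqref{eq:loc} and the union bound,
\[
\limsup EP^*(T^*\notin A)\le\epsilon\,\Phi(K/\sqrt3).
\]
For small $\epsilon$ this is strictly less than $1-e^{-\epsilon\Phi(K)}$. Thus $E\rho(A)\not\to0$.

\paragraph{Necessity in (iii).}
By (ii) we may assume $\Gamma_2\to\infty$, so \eqref{eq:local} and the normal approximation for $T$ are available. Suppose that $g_{(k)}\le\sqrt{6\log k}+K$ along a subsequence, where $K\ge0$. Again $k\to\infty$. Put $t=\sqrt{6\log k}/3$, so that $k=e^{3t^2/2}$ and $g_{(k)}\le3t+K$.

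Among the indices of the $k$ smallest gaps, keep at least $k/2$ of the same parity. For these $j$, the index $j+1$ is near $j$, and the events $\{(y_{j+1}-y_j)/s_j\le t+K+1\}$ are independent. By \eqref{eq:loc}, the expected number that occur is at least $(k/4)\Pb\{(2t-1)/\sqrt2\}-o(1)$. This is much larger than $1/\Pb(t)$, since
\[
k\,\Pb\Big(\frac{2t-1}{\sqrt2}\Big)\Pb(t)\ge\frac c{t^2}\exp\Big\{\frac{3t^2}2-\frac{(2t-1)^2}4-\frac{t^2}2\Big\}=\frac c{t^2}e^{t-1/4}\to\infty.
\]
By Chebyshev's inequality, w.h.p.\ we can select from the data a set $\hat S$ of $\lfloor\epsilon/\Pb(t)\rfloor$ indices at which the event occurs.

Let $\hat A=\{x:x_j\le t\text{ for all }j\in\hat S\}$. The normal approximation is uniform over boxes, so the law of $T$ assigns mass $1-e^{-\epsilon}+o(1)$ to the complement of $\hat A$. On the other hand, \eqref{eq:loc} and Lemma~\ref{lem:gauss}(c) give
\[
P^*(T^*\notin\hat A)\le\epsilon\{1-\Pb(K+3)/2\}+o_P(1).
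\]
For small $\epsilon$ these two quantities stay apart. Thus $E\sup_A\rho(A)\not\to0$.

\paragraph{Simultaneous coverage.}
Suppose $\Gamma_2\to\infty$, and let $G(t)=\{1-2\Pb(t)\}^{J+1}$ for $t\ge0$. Apply the approximations above to cubes, at a finite grid of quantiles of $G$. This shows that the distribution function of $\max_j|T_j|$, and in probability the bootstrap distribution function of $\max_j|T_j^*|$, are uniformly within $o(1)$ of $G$.

By \eqref{eq:iso}, w.h.p.\ $\max_j|\hat p_j-p_j|\le\delta$. With \eqref{eq:nu} and \eqref{eq:zero}, this gives $\max_j|\hat s_j/s_j-1|=O_P(\delta)$. Also $tG'(t)\le1+t^2$ for all $t\ge0$, and $tG'(t)=o(1)$ uniformly for $t>\log I$. Rescaling by $1+O_P(\delta)$ therefore changes $G$ by $o_P(1)$, so both approximations remain valid when $s_j$ is replaced by $\hat s_j$. Hence $G(c^*)\to1-\alpha$ in probability, and the coverage tends to $1-\alpha$. This completes the proof of Theorem~\ref{thm:main}.\qed

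\section{Conclusion}

We have characterized when resampling judges reproduces the sampling distribution of the Mallows-Binomial MLE. For the full parameter vector the answer depends only on the ordered gaps between qualities, through $\Gamma_0$, $\Gamma_2$ or $\Gamma_6$. The two joint conditions differ because a box chosen after seeing the data can single out objects whose observed ratings happen to be close. For $\hat\theta$ alone the qualities play no role, and the bootstrap breaks down at $\log J=2\beta I+O(\sqrt I)$. If $(\log J)/I$ has a limit in $(2\beta,2\beta_0)$, then $\hat\theta$ is asymptotically normal although its percentile interval has limiting coverage zero. Holding the ranking fixed across resamples restores validity in that range and avoids repeating the combinatorial search.

Our results assume complete rankings, fixed $\theta$ and $M$, and qualities bounded away from $0$ and $1$. Partial rankings and weak consensus, with $\theta\to0$, remain to be studied. The necessity statements in Theorem~\ref{thm:main} concern the bootstrap distribution, so a particular interval for $p_j$ may still cover adequately when they apply.

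\end{document}
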